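# Agnostic Learning by Counting Wins and Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hopkins, Kane, Lovett, and Mahajan showed that a three-step blackbox reduction turns a realizable learner into an agnostic one, under any assumptions on the marginal distribution. Their analysis invokes uniform convergence over a finite set of candidates, and their bound for VC classes also invokes the Sauer–Shelah lemma and the realizable VC theorem.

We give a short proof of their theorem, for the same algorithm, that cites no other result. For classification, the argument never estimates the risk of a hypothesis. It compares two candidates at a time and sums over their records of wins, losses, and ties. A weighted version handles general losses on finite label spaces, and improves the factor $1/\varepsilon^2$ in the labeled sample complexity to $(OPT+\varepsilon)/\varepsilon^2$.

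## 1 Introduction

A class of binary classifiers that can be learned from correctly labeled examples can also be learned from arbitrarily labeled ones. In the distribution-free PAC model, this equivalence of *realizable* and *agnostic* learning is a consequence of VC theory [VC71, BEHW89, Hau92]. Hopkins, Kane, Lovett, and Mahajan (HKLM) [HKLM24] showed that it persists when the marginal is restricted to an arbitrary family of distributions, where VC dimension no longer characterizes learnability. They used the following reduction.

> **Algorithm 1 (the HKLM reduction).** Input: a realizable learner $\mathcal A$ for a class $H$.
>
> 1. Take $n$ unlabeled points $S_U$ and, independently, $m$ labeled examples $S_L$.
> 2. For each labeling of $S_U$ by a member of $H$, run $\mathcal A$ once. Call the outputs *candidates*.
> 3. Output a candidate $\hat f$ of least total loss on $S_L$.

There are at most $\Pi_H(n)$ candidates, where the *growth function* $\Pi_H(n)$ is the largest number of ways in which $H$ labels $n$ points. The main theorem of HKLM says that $m=O(\varepsilon^{-2}\log(\Pi_H(n)/\delta))$ labeled examples suffice. We prove it from the definitions, in both its classification form (Theorem 1) and its general form (Theorem 6).

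### 1.1 Proof Overview

As HKLM observed, one run of $\mathcal A$ receives the labels of the best hypothesis in $H$, so it probably produces a good candidate $g$. They then show that $S_L$ estimates the risk of every candidate to within $\varepsilon/4$, and pass from true risk to empirical risk and back.

We use only the fact that a bad candidate $f$ cannot be selected unless it does at least as well as $g$. Say $f$ loses to $g$ on a random example with probability $p$, and wins with probability $q<p$. If a record has at least as many wins as losses, replacing both $p$ and $q$ by $\sqrt{pq}$ can only increase its probability. The sum over *all* records is then
$$(1-p-q+2\sqrt{pq})^m=\bigl(1-(\sqrt p-\sqrt q)^2\bigr)^m .$$
Multiplying by the number of candidates finishes the proof.

### 1.2 What Is Simplified

The simplest earlier proofs we know are HKLM's own and its compact restatement by Raman, Subedi, and Tewari [RST24, Lemma 4]. Both use the $\varepsilon/4$ argument above. Our changes are as follows.

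| Step | Earlier argument | This paper |
|---|---|---|
| Selecting a candidate | Two-sided Chernoff–Hoeffding bound, uniform convergence, conversions between true and empirical risk | One comparison (Lemma 2, or Lemma 7 for general loss) |
| Counting candidates for VC classes | Sauer–Shelah lemma with the estimate $(en/d)^d$ | One induction, with no binomial sums (Lemma 3) |
| Bounding $n$ for VC classes | The realizable VC theorem, whose usual proof needs a further binomial tail bound and an implicit inequality for $n$ | One expectation (Lemma 4) |

The algorithm and the choice of $g$ are HKLM's, and we still take a union bound. The simplification concerns the complete proof: a reader who regards the imported theorems as free will find the original short as well.

Every complete proof must establish some exponential estimate. When the instance space is a single point, Algorithm 1 is a majority vote, and the theorem says that $O(\varepsilon^{-2}\log(1/\delta))$ tosses reveal the direction of a coin's bias. Our argument is the textbook count for that special case, with a third symbol for ties.

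## 2 Distribution Family Classification

Let $H$ be a class of functions $X\to\{0,1\}$, and let $\mathscr D$ be a family of distributions on $X$. We call $\mathcal A$ a *realizable learner* with sample complexity $n(\varepsilon,\delta)$ if the following holds for all $h\in H$ and $D_X\in\mathscr D$. Given $n(\varepsilon,\delta)$ independent points from $D_X$ labeled by $h$, with probability at least $1-\delta$ it outputs $g$ with $\Pr_{x\sim D_X}[g(x)\ne h(x)]\le\varepsilon$. It may be randomized, and $g$ need not lie in $H$.

For a distribution $D$ on $X\times\{0,1\}$, write $\operatorname{err}(f)=\Pr_D[f(x)\ne y]$ and $OPT=\inf_{h\in H}\operatorname{err}(h)$. An *agnostic $(\varepsilon,\delta)$-learner* reaches error at most $OPT+\varepsilon$ with probability at least $1-\delta$ whenever the marginal of $D$ lies in $\mathscr D$. Throughout, $\varepsilon,\delta\in(0,1)$, and we make the usual measurability assumptions.

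**Theorem 1 (Realizable → Agnostic, classification [HKLM24, Section 2]).** *Let $\mathcal A$ be a realizable learner for $(\mathscr D,X,H)$. Algorithm 1 is an agnostic $(\varepsilon,\delta)$-learner with $n=n(\varepsilon/2,\delta/2)$ unlabeled points and any number*
$$m\ \ge\ \frac{8}{\varepsilon^2}\ln\frac{2\Pi_H(n)}{\delta}$$
*of labeled examples. In particular, $m=O\bigl((n+\log(1/\delta))/\varepsilon^2\bigr)$ suffices.*

*Suppose moreover that $H$ has VC dimension $d$, and put $L=d\ln(12/\varepsilon)+\ln(2/\delta)$. Then $m=\lceil 16L/\varepsilon^2\rceil$ suffices. Here, if $\mathcal A$ uses more than $k=\lceil 6L/\varepsilon\rceil$ points, we replace it by a learner that takes $k$ points and returns a consistent member of $H$.*

HKLM make the same replacement implicitly, when they substitute the standard VC bound for $n$. Remark 5 shows that such a convention is necessary.

### 2.1 The Reduction

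We start by comparing two fixed classifiers.

**Lemma 2 (Wins and losses).** *Suppose $\operatorname{err}(f)-\operatorname{err}(g)\ge\gamma>0$. On $m$ independent examples, the probability that $f$ makes no more mistakes than $g$ is at most $e^{-m\gamma^2/2}$.*

*Proof.* Call an example a *loss* if only $f$ errs, a *win* if only $g$ errs, and a *tie* otherwise. Let these have probabilities $p,q,t$, so that $p-q\ge\gamma$. A particular sequence of outcomes with $i$ losses and $j\ge i$ wins has probability
$$(pq)^i\,q^{\,j-i}\,t^{\,m-i-j}\ \le\ (\sqrt{pq})^{\,i+j}\,t^{\,m-i-j}.$$
Summed over all $3^m$ sequences, the right side gives $(2\sqrt{pq}+t)^m=(1-(\sqrt p-\sqrt q)^2)^m$. Finally, $(\sqrt p-\sqrt q)^2=(p-q)^2/(\sqrt p+\sqrt q)^2\ge\gamma^2/2$. ∎

*Proof of Theorem 1, first part.* Fix $h\in H$, and let $g$ be the candidate obtained from the labeling $h(S_U)$. With probability at least $1-\delta/2$, it disagrees with $h$ on mass at most $\varepsilon/2$, so $\operatorname{err}(g)\le\operatorname{err}(h)+\varepsilon/2$. Condition on any list of candidates for which this holds. This does not affect the distribution of $S_L$.

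A candidate with error above $\operatorname{err}(h)+\varepsilon$ is selected only if it makes no more mistakes than $g$. By Lemma 2,
$$\Pr[\operatorname{err}(\hat f)>\operatorname{err}(h)+\varepsilon]\ \le\ \delta/2+\Pi_H(n)\,e^{-m\varepsilon^2/8}\ \le\ \delta .$$
Now let $\operatorname{err}(h)$ decrease to $OPT$. The bound in terms of $n$ follows from $\Pi_H(n)\le2^n$. ∎

This proves the equivalence of realizable and agnostic classification. The rest of the section concerns only the bound for VC classes.

### 2.2 Finite VC Dimension

The usual induction for the Sauer–Shelah lemma [Sau72, She72] gives a convenient product bound directly.

**Lemma 3 (Growth).** *If $H$ has VC dimension at most $d$ and $0<\lambda\le1$, then $\Pi_H(k)\le\lambda^{-d}(1+\lambda)^k$ for all $k$.*

*Proof.* We bound the size of any $F\subseteq\{0,1\}^k$ that shatters no $d+1$ coordinates. If $k=0$ or $d=0$, then $|F|\le1$. Otherwise delete the last coordinate. Let $F_1$ be the set of resulting strings, and let $F_2\subseteq F_1$ consist of those that arise twice. Then $F_1$ shatters no $d+1$ coordinates. Also $F_2$ shatters no $d$ coordinates, since $F$ would shatter them together with the last one. By induction,
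$$|F|=|F_1|+|F_2|\le(\lambda^{-d}+\lambda^{-d+1})(1+\lambda)^{k-1}=\lambda^{-d}(1+\lambda)^k. \qquad ∎$$

Next we use the ghost sample of [VC71, BEHW89]. The usual argument must first show that a bad hypothesis is likely to make many mistakes on that sample. Doubling a weight at each mistake replaces this step with an identity.

**Lemma 4 (Consistent learners).** *Fix $h\in H$ and a distribution on $X$. Suppose a learner receives $k$ independent points labeled by $h$ and returns a consistent $g\in H$. Then $\rho=\Pr_x[g(x)\ne h(x)]$ satisfies*
$$\mathbb E\,(1+\rho)^k\le\Pi_H(2k).$$

*Proof.* Draw $2k$ independent points in $k$ pairs. In each pair, let a fair coin assign one point to training and the other to testing. The two halves are independent samples. So if $M$ counts the test points on which $g\ne h$, then $\mathbb E\,2^M=\mathbb E\,(1+\rho)^k$.

Now fix the points but not the coins. Each member of $H$ disagrees with $h$ on some set $E$ of the $2k$ positions, and at most $\Pi_H(2k)$ sets arise. The set belonging to $g$ lies in the test half, so
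$$2^M\le\sum_E 2^{|E|}\cdot\mathbf 1[E\text{ lies in the test half}].$$
A fixed $E$ lies in the test half with probability $2^{-|E|}$, or $0$ if it contains a pair. Each term therefore has expectation at most $1$. ∎

*Proof of Theorem 1, second part.* Take $\lambda=\varepsilon/12$, and note that $1+\varepsilon/2\ge e^{\varepsilon/3}$. By the two lemmas and Markov's inequality, a consistent learner on $k=\lceil6L/\varepsilon\rceil$ points satisfies
$$\Pr[\rho>\varepsilon/2]\le\Pi_H(2k)\,e^{-\varepsilon k/3}\le(12/\varepsilon)^d e^{-\varepsilon k/6}\le\delta/2 .$$
The replacement is therefore valid, and we may assume $n\le k$. Lemma 3 then gives $\ln(2\Pi_H(n)/\delta)\le L+\varepsilon k/12\le2L$, and the first part applies. ∎

**Remark 5 (Wasteful learners).** No bound on $m$ in terms of $d,\varepsilon,\delta$ alone holds for every $\mathcal A$. Take thresholds on $[0,1]$ under the uniform distribution, and fix $m\ge20$. Cut $[0,1]$ into $100m^2$ equal intervals. Let $\varphi_1,\dots,\varphi_J$ be the functions that are $0$ on at most $m$ of these intervals and $1$ elsewhere.

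For even $n$, let $\mathcal A$ return $\varphi_j$ when it sees exactly $n/2+j$ ones, and a consistent threshold otherwise. The first case has probability $O(J/\sqrt n)$ for every target, so $\mathcal A$ is a valid learner for large $n$. Yet every $\varphi_j$ is almost surely a candidate.

Now let each label be $1$ with probability $1/4$, independently of $x$, so that $OPT=1/4$. With probability at least $1-1/200-(m+1)(3/4)^m>0.9$, the labeled points lie in distinct intervals and no threshold fits them. Algorithm 1 then returns some $\varphi_j$, whose error exceeds $0.7$.

## 3 Related Work

**Agnostic to realizable reductions.** Running a learner on all labelings has precedents in work of Benedek and Itai [BI91] and of Ben-David, Pál, and Shalev-Shwartz [BPS09]. Raman, Subedi, and Tewari [RST24] already work with the single candidate $g$ in place of HKLM's non-uniform covers, and we take inequality (1) below from them. Hanneke, Meng, and Shaeiri [HMS25] give a reduction for multiclass PAC learning with unboundedly many labels, which lies outside the theorem considered here.

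**Pairwise comparison.** Lemma 2 is the Bhattacharyya bound of coding theory [Gal68, Chapter 5], applied to two classifiers. Without ties, it is the familiar count that amplifies a randomized algorithm [Sip13, Section 10.2]. Hendel and Feder [HF24] also compare classifiers through the regions where each one wins, and obtain asymptotic error exponents by the method of types. Lemma 7 is an instance of the exponential moment method [Che52]. Fast rates for hold-out selection are well known and are usually derived from Bernstein's inequality, as in [BM06].

**Ghost samples.** Exponential moments over a randomly split double sample, as in Lemma 4, appear in work of Catoni [Cat07] and of Steinke and Zakynthinou [SZ20].

None of these techniques is new. Our contribution is to use them to give a short, complete proof of the HKLM theorem.

### Paper Organization

Section 4 sets up general losses, and Section 5 proves the general theorem without using the lemmas of Section 2. Section 6 applies the same calculation to semi-private learning.

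## 4 Preliminaries

Let $Y$ be a finite label space with $|Y|\ge2$. Let $\ell:Y\times Y\to\mathbb R_{\ge0}$ satisfy the *identity of indiscernibles*: $\ell(y,y')=0$ exactly when $y=y'$. We assume neither symmetry nor a triangle inequality.

The risk is now $\operatorname{err}(f)=\mathbb E_D\,\ell(f(x),y)$, and the realizable guarantee becomes $\mathbb E_{x\sim D_X}\,\ell(g(x),h(x))\le\varepsilon$. The other definitions are unchanged. Put
$$B=\max_{y,y'}\ell(y,y'),\qquad \eta_\ell=\frac{\min_{y\ne y'}\ell(y,y')}{2B}.$$
All labels $y_1,y_2,y$ satisfy
$$\ell(y_1,y)\le\ell(y_2,y)+\frac{\ell(y_1,y_2)}{2\eta_\ell},\tag{1}$$
because either $y_1=y_2$ or the last term is at least $B$.

## 5 The General Reduction: Finite Label Classes

**Theorem 6 (Realizable → Agnostic, finite label classes).** *Let $\mathcal A$ be a realizable learner for $(\mathscr D,X,H,\ell)$, and let $n=n(\eta_\ell\varepsilon,\delta/2)$. For every $D$ with marginal in $\mathscr D$, Algorithm 1 achieves $\operatorname{err}(\hat f)\le OPT+\varepsilon$ with probability at least $1-\delta$, provided*
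$$m\ \ge\ \frac{16B\,\min\{B,\ OPT+\varepsilon\}}{\varepsilon^2}\,\ln\frac{2\Pi_H(n)}{\delta}.$$
*In particular, it is an agnostic $(\varepsilon,\delta)$-learner with sample complexity*
$$n(\eta_\ell\varepsilon,\delta/2)+O\!\left(\frac{B^2}{\varepsilon^2}\log\frac{\Pi_H(n(\eta_\ell\varepsilon,\delta/2))}{\delta}\right).$$

The last statement is the theorem of [HKLM24, Section 5], where $B$ is absorbed into the constant. Wins and losses now come in different sizes, so we need a weighted form of Lemma 2.

**Lemma 7 (Weighted wins and losses).** *Let $(a_i,b_i)_{i\le m}$ be independent copies of a random point $(a,b)\in[0,1]^2$. If $\mathbb E\,a\ge u^2$ and $\mathbb E\,b\le v^2$, where $u>v>0$, then*
$$\Pr\Bigl[\sum_i a_i\le\sum_i b_i\Bigr]\le\bigl(1-(u-v)^2\bigr)^m .$$

*Proof.* For $r\ge1$, on the unit square we have
$$r^{\,b-a}\le1+(r-1)\,b-(1-1/r)\,a.\tag{2}$$
The left side is convex and the right side is affine, so it suffices to check the corners. Three give equality, and $(1,1)$ gives $2\le r+1/r$.

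For $r=u/v$, taking expectations gives $\mathbb E\,r^{b-a}\le1+(uv-v^2)-(u^2-uv)=1-(u-v)^2$. The indicator of the event is at most $\prod_i r^{\,b_i-a_i}$, and the factors are independent. ∎

*Proof of Theorem 6.* If $OPT+\varepsilon\ge B$, every output is acceptable, so assume otherwise. Fix $h\in H$, and let $g$ be the candidate obtained from $h(S_U)$. With probability at least $1-\delta/2$ we have $\mathbb E\,\ell(g(x),h(x))\le\eta_\ell\varepsilon$. By (1), this gives $\operatorname{err}(g)\le\operatorname{err}(h)+\varepsilon/2$. Condition on any list of candidates for which this holds.

Let $f$ be a candidate with $\operatorname{err}(f)>\operatorname{err}(h)+\varepsilon$. Apply Lemma 7 with
$$a=\frac{\ell(f(x),y)}B,\quad b=\frac{\ell(g(x),y)}B,\quad u^2=\frac{\operatorname{err}(h)+\varepsilon}B,\quad v^2=\frac{\operatorname{err}(h)+\varepsilon/2}B .$$
Selecting $f$ requires $\sum_i a_i\le\sum_i b_i$. Since $u-v\ge(u^2-v^2)/(2u)$, summing over all such $f$ gives
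$$\Pr[\operatorname{err}(\hat f)>\operatorname{err}(h)+\varepsilon]\le\frac\delta2+\Pi_H(n)\exp\left(-\frac{m\varepsilon^2}{16B(\operatorname{err}(h)+\varepsilon)}\right).$$
Let $\operatorname{err}(h)$ decrease to $OPT$. The right side tends to a value of at most $\delta$. ∎

## 6 Replacing ERM: Semi-Private Learning

A learner is *$\alpha$-semi-private* [BNS13] if, for every $S_U$, changing one example of $S_L$ changes the probability of any output event by a factor of at most $e^\alpha$. HKLM obtain such a learner by using the exponential mechanism [MT07] in Step 3 and citing a separate theorem for its accuracy. Inequality (2) covers this case as well.

**Corollary 8 (Realizable → Semi-Private).** *In the setting of Theorem 6, let $0<\alpha\le1$. In Step 3, select each candidate $f$ with probability proportional to $\exp\bigl(-\frac{\alpha}{2B}\sum_{(x,y)\in S_L}\ell(f(x),y)\bigr)$. The resulting learner is $\alpha$-semi-private. It has error at most $OPT+\varepsilon$ with probability at least $1-\delta$, provided*
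$$m\ \ge\ \frac{16B}{\varepsilon}\max\left\{\frac{OPT+\varepsilon}{\varepsilon},\ \frac1\alpha\right\}\ln\frac{2\Pi_H(n)}\delta .$$

*Proof.* Changing one example changes each weight, and hence the total weight, by a factor of at most $e^{\alpha/2}$. This gives privacy.

For accuracy, keep the notation and conditioning of the previous proof. Put $T=\sum_i(b_i-a_i)$ and $r=\min\{u/v,\ e^{\alpha/2}\}$. Comparing the weights of $f$ and $g$ shows that, given $S_L$, we select $f$ with probability at most $\min\{1,e^{\alpha T/2}\}\le r^T$. By (2),
$$\mathbb E\,r^T\le\bigl(1-(1-1/r)(u^2-rv^2)\bigr)^m .$$
Here
$$u^2-rv^2\ge u^2-uv\ge\frac{\varepsilon}{4B},\qquad 1-\frac1r\ge\frac14\min\left\{\frac{\varepsilon}{\operatorname{err}(h)+\varepsilon},\ \alpha\right\}.$$
Sum over the bad candidates and let $\operatorname{err}(h)$ decrease to $OPT$, as before. ∎
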